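# Optimal Unit Root Inference in Saturated Autoregressions

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study unit root tests in autoregressions with stationary covariates whose number may exceed the sample size. Valid inference turns out to require neither sparsity nor consistent estimation. A block permutation test built on the Lasso solution path, or on any other learning algorithm, exceeds its level by at most a mixing term, in finite samples and without moment conditions. We then determine the Gaussian power envelope in arbitrary dimension, for every class of short-memory processes with a common covariate law. Every invariant test is asymptotically dominated by one that learns a single index of the covariates, and the envelope is that of Elliott and Jansson (2003) at the out-of-sample long-run $R^2$ of this index. The permutation test attains the envelope with the Lasso in sparse models and with ridge regression in dense models, where we compute it explicitly.

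## 1 Introduction

Unit root tests have little power against persistent stationary alternatives. The envelope of Elliott et al. (1996) shows that, for Gaussian data, this cannot be repaired using the series alone. Stationary covariates are the established remedy. Hansen (1995) adds them to the augmented Dickey-Fuller (ADF) regression, and Elliott and Jansson (2003) derive the corresponding envelope, which depends on the covariates through their long-run $R^2$ with the errors. This theory keeps the number $p$ of covariates fixed, whereas macroeconomic databases often hold more series than there are time periods $T$.

Penalised and sequential estimators are natural tools for such data. Kock (2016) establishes the oracle property of the adaptive Lasso in ADF regressions, and Huang et al. (2025) study model selection for unit root series with many predictors. Hecq et al. (2023) and Gao et al. (2024) develop inference in high-dimensional regressions with non-stationary variables. These results rest on sparsity and consistent estimation.

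Arnold and Reinschlüssel (2024a) test for a unit root using the *activation knot* of $y_{t-1}$, the penalty at which this regressor first enters the adaptive Lasso solution path. Arnold and Reinschlüssel (2024b) supply a bootstrap version. Their theory covers $o(T^{1/3})$ lags. They raise the questions of whether covariates could improve power and whether the test extends to saturated models with $p\ge T$, and they identify consistent estimation of all coefficients as the obstacle.

We show that consistency is irrelevant for size, and we determine exactly what inconsistency costs in power. Theorem 1 gives a test that is valid for any number of covariates and any learning algorithm, together with its local power. The same calibration makes the activation knot test valid in saturated models. Theorem 2, our main result, characterises the power attainable by *all* invariant tests: the population $R^2$ in the Elliott-Jansson envelope must be replaced by the long-run $R^2$ that can be learned from the sample. The theorem needs no regression model and no restriction on $p$.

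Several ingredients are borrowed. Rosenbaum (2002) notes that randomisation tests survive arbitrary covariate adjustment. Hallin et al. (2011) construct distribution-free unit root tests for independent errors, and Kirch (2007) permutes blocks of dependent data. We use cross-fitting as in Chernozhukov et al. (2018) and low-frequency transforms as in Müller and Watson (2008).

For independent data, Wager et al. (2016) and Wang and Janson (2022) find that the precision of particular adjusted procedures is governed by a prediction error, while Javanmard and Montanari (2014) bound power by that of an oracle. Our bound is sharp even when the oracle is out of reach. Its proof adapts sample amplification (Le Cam, 1974; Axelrod et al., 2024) and the study of Gaussian projections of posterior laws (Reeves, 2017; Reeves & Pfister, 2019).

Section 2 introduces the model and the one-covariate envelope. Section 3 presents the tests and the main results, which Section 4 applies to sparse and dense models. Section 5 concludes. All proofs are in Appendix A.

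Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and TV the total variation distance. Tests $\varphi$ may be randomised. The letter $C$ denotes constants that do not depend on $T$ or $p$.

## 2 Autoregressions with many covariates

We observe $y_0,\dots,y_T$ and covariates $z_1,\dots,z_T\in\mathbb R^p$, where
$$
y_t=\theta_1+\theta_2t+x_t,\qquad x_t=\varrho x_{t-1}+u_t,\qquad x_0=0. \tag{1}
$$
The process $(u_t,z_t')'$ is strictly stationary with law $P$. Both $p$ and $P$ may change with $T$. We test $H_0:\varrho=1$ at level $\alpha\in(0,1)$ against $\varrho=1+c/T$ for a fixed $c<0$, and write $E_{P,0}$ and $E_{P,c}$ for the two expectations. The leading example is the ARX model
$$
u_t=\sum_{j=1}^d\delta_ju_{t-j}+\beta'z_t+\varepsilon_t, \tag{2}
$$
but neither theorem assumes it.

A test is *invariant* if it depends on the data only through
$$
\mathcal D:=\big(\Delta y_t-\overline{\Delta y},\ z_t-\bar z\big)_{t=1}^T .
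$$
Such tests are unaffected by the linear trend and by the mean of the covariates, so we set both to zero in power calculations. These calculations, but not the size guarantees, use the following benchmark.

**Assumption 1 (Gaussian short memory).** *Every $P$ in the class $\mathcal P_T$ is centred Gaussian, with autocovariance matrices $\Gamma_h$ that satisfy*
$$
\sum_h(1+|h|)\|\Gamma_h\|\le\kappa,\qquad \sum_h\Gamma_he^{-ih\nu}\succeq\kappa^{-1}I\quad\text{for all }\nu,
$$
*for a constant $\kappa$ that does not depend on $T$.*

For the two theorems it suffices that this holds after a common invertible linear transformation of $z_t$, so strong factors are allowed.

Partition the long-run covariance matrix $\Omega:=\sum_h\Gamma_h$ in the obvious way. For $b\ne0$ define
$$
R_P^2(b):=\frac{(b'\Omega_{zu})^2}{\Omega_{uu}\,b'\Omega_{zz}b},\qquad R_P^2:=\max_{b\neq0}R_P^2(b)\le1-\kappa^{-2}. \tag{3}
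$$
If $\hat b$ is an estimate, $R_P^2(\hat b)$ is the out-of-sample long-run $R^2$ of the index $\hat b'z_t$.

We next describe the envelope for a single covariate. Let $\chi_0=1$, $\chi_{2j-1}(s)=\sqrt2\cos2\pi js$ and $\chi_{2j}(s)=\sqrt2\sin2\pi js$. For even $K\ge2$, let $A_K$ be the matrix with entries
$$
\mathbb 1\{j=k\}+c\int_0^1\!\!\int_0^s\chi_j(s)e^{c(s-s')}\chi_k(s')\,\mathrm ds'\,\mathrm ds,\qquad j,k=0,\dots,K.
$$

**Definition 1 (Canonical problem).** *Let $(v_k,f_k)$, $k=0,\dots,K$, be independent standard bivariate normal pairs with correlation $\rho\in(-1,1)$. We observe $(\xi_k,f_k)_{k=1}^K$, where $\xi=v$ under the null and $\xi=A_Kv$ under the alternative. Denote by $\Lambda_K(\xi,f;\rho)$ the likelihood ratio and by $\Pi_K(\rho^2,a)$ the power of the most powerful test of level $a$.*

**Lemma 1.** *For every $\bar r<1$, $\Pi_K$ converges uniformly on $[0,\bar r]\times[0,1]$ to a continuous function $\Pi$. This function is non-decreasing in both arguments and concave in the second. Moreover, $\Pi(r,a)$ is the limiting power of the most powerful invariant level-$a$ test when $p=1$ and $(u_t,z_t)$ is Gaussian white noise with known covariance and squared correlation $r$.*

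*Proof.* See Appendix A.

Thus $\Pi$ is the envelope of Elliott and Jansson (2003) for our deterministic terms, and $\Pi(0,\alpha)$ is the univariate envelope with a linear trend.

## 3 Testing for non-stationarity in saturated models

### 3.1 A block permutation test

A regression of $\Delta y_t$ on stationary variables does not use the order of its rows, whereas the lagged level is determined by that order. Under $H_0$, well-separated blocks of the sample are nearly exchangeable. Their order therefore remains a source of randomness with a known law, however poor the regression is.

Choose integers $n\ge3$, $J\ge2$ and $\ell\ge0$. Put $m=nJ$ and $L=\lfloor T/m\rfloor-\ell\ge1$, and let $K<m$ be even. Block $B_i$, $i=1,\dots,m$, holds $(\Delta y_t,z_t)$ for the $L$ dates following $\lfloor(i-1)T/m\rfloor$. At least $\ell$ dates are omitted between consecutive blocks. Define the block sums
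$$
(a_i,g_i):=L^{-1/2}\sum_{t\in\text{block }i}(\Delta y_t,z_t).
$$

Let $\eta_T(P)$ be the TV distance between the null law of $(B_1,\dots,B_m)$ and the product of its marginals. As in Yu (1994), the triangle inequality gives
$$
\eta_T(P)\le(m-1)\,\beta_{\rm mix}(\ell+1), \tag{4}
$$
where $\beta_{\rm mix}$ is the absolute regularity coefficient of $P$. Under Assumption 1, Appendix A also shows that
$$
\eta_T(P)\le2\kappa\sqrt{T(p+1)}\sum_{|h|>\ell}\|\Gamma_h\|. \tag{5}
$$

**Algorithm 1.**

1. Shuffle the blocks by a uniformly random permutation and cut the shuffled list into $J$ folds of $n$ blocks. Steps 2 and 3 use only the shuffled list.
2. For each fold $j$, take the blocks outside it and subtract their average block. Pass them to any learning algorithm that returns a non-empty set $\mathcal C_j$ of at most $N$ non-zero vectors in $\mathbb R^p$. An example is the set of covariate coefficients at the first $N$ knots of a Lasso path. Zero vectors are replaced by an arbitrary non-zero one.
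3. Within fold $j$, regress $a_i$ on a constant and $b'g_i$, using the best-fitting $b\in\mathcal C_j$. Let $f_i$ be the fitted value minus its fold mean.
4. Return the pairs $(a_i,f_i)$ to calendar order. Standardise both sequences to sample mean zero and variance one, giving $(a_i^*,f_i^*)$ with sample correlation $\hat\rho$. For a permutation $\pi$, compute
$$
(\xi_k^\pi,f_k^\pi):=m^{-1/2}\sum_{i=1}^m\chi_k(i/m)\big(a^*_{\pi(i)},f^*_{\pi(i)}\big),\qquad S^\pi:=\Lambda_K(\xi^\pi,f^\pi;\hat\rho).
$$
5. Reject if the fraction of permutations with $S^\pi\ge S^{\rm id}$ is at most $\alpha$. Do not reject if the statistic is undefined.

We call this invariant test $\varphi^{\rm perm}$. The permutations require no refitting, and Step 3 chooses the point on the solution path.

**Assumption 2 (Block sizes).** *As $T\to\infty$, $(\ell+1)/L\to0$, $\log(mN)/n\to0$ and $\sup_{P\in\mathcal P_T}\eta_T(P)\to0$.*

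For instance, take $n\asymp\log^2T$, $J\asymp\log T$ and $\ell\asymp T/\log^4T$. With geometrically decaying autocovariances, (5) shows that Assumption 2 then holds whenever $N$ is polynomial in $T$ and $\log p=o(T/\log^4T)$.

**Theorem 1.** *Consider Algorithm 1 with an arbitrary learning algorithm.*

1. *For all $T$, $p$ and strictly stationary $P$,*
$$
E_{P,0}\,\varphi^{\rm perm}\le\alpha+\eta_T(P).
$$
2. *Let Assumptions 1 and 2 hold, and put $\bar R^2:=J^{-1}\sum_{j=1}^J\max_{b\in\mathcal C_j}R_P^2(b)$. For each $K$, $E_{P,0}\,\varphi^{\rm perm}\to\alpha$ uniformly on $\mathcal P_T$. Moreover,*
$$
\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{P\in\mathcal P_T}\Big|E_{P,c}\,\varphi^{\rm perm}-E_{P,0}\,\Pi(\bar R^2,\alpha)\Big|=0. \tag{6}
$$

*Proof.* See Appendix A.

Part 1 involves no moments, no sparsity and no condition on the design. Part 2 says that the test performs as if it had been handed a single covariate as good as the best index on the solution path. Since $\Pi$ is monotone, its limiting power is never below the univariate envelope, however many useless covariates are included. Below, the *limiting power* of $\varphi^{\rm perm}$ refers to the uniform double limit in (6).

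### 3.2 The activation knot test

The same calibration applies to the statistic of Arnold and Reinschlüssel (2024a). Stack the within-block regressions of $\Delta y_t$ on an unpenalised constant, $d<L$ lags and the covariates. Let $\hat e_t(\lambda)$ be the residuals for the penalty $2\lambda\sum_jw_j|b_j|$, with weights that do not depend on the order of the blocks.

For a permutation $\pi$ of the blocks, let $y^\pi$ cumulate the rearranged, centred differences, and let $\hat e^\pi(\lambda)$ be the rearranged residuals. Give the lagged level any weight $w^\pi$ computed from the rearranged blocks. By the Karush-Kuhn-Tucker conditions, its first activation knot is
$$
\lambda_0^\pi=\sup\Big\{\lambda>0:\Big|\sum_ty^\pi_{t-1}\hat e^\pi_t(\lambda)\Big|>w^\pi\lambda\Big\},\qquad\sup\emptyset:=0 .
$$
A single solution path thus yields the knot for every $\pi$.

**Proposition 1.** *Reject when the fraction of permutations with $\lambda_0^\pi\ge\lambda_0^{\rm id}$ is at most $\alpha$. For all $T$, $p$, $d$ and strictly stationary $P$, this test has size at most $\alpha+\eta_T(P)$.*

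*Proof.* See Appendix A.

### 3.3 The power envelope

Theorem 1 leaves open whether some other test does better. When the coefficients cannot be estimated consistently, a test might gain by averaging over many plausible models, by using several indices, or by exploiting the in-sample fit. The next result rules out all such gains.

A *learner* is a possibly randomised map from $\mathcal D$ to a pair $(\hat b,\hat\alpha)$, with $\hat b\in\mathbb R^p\setminus\{0\}$ and $\hat\alpha\in[0,1]$. Tests and learners may both depend on the class $\mathcal P_T$.

**Theorem 2.** *Let the classes $\mathcal P_T$ satisfy Assumption 1, with $p=p_T$ arbitrary, and suppose that all members of $\mathcal P_T$ give $(z_t)$ the same law.*

1. *For every sequence of invariant tests $\varphi_T$ there is a sequence of learners such that, uniformly in $P\in\mathcal P_T$,*
$$
E_{P,0}\,\hat\alpha\le E_{P,0}\,\varphi_T+o(1),\qquad E_{P,c}\,\varphi_T\le E_{P,0}\,\Pi\big(R_P^2(\hat b),\hat\alpha\big)+o(1). \tag{7}
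$$
2. *For every sequence of learners there is a sequence of invariant tests for which both relations in (7) hold with equality, uniformly in $P\in\mathcal P_T$.*

*Proof.* See Appendix A.

Theorem 2 is a complete class result: one learner matches a given test at all members of the class simultaneously. The expectations involving the learner are taken under $H_0$, so they refer to an ordinary prediction problem for stationary data. Optimal unit root testing is therefore equivalent to optimal long-run prediction.

The mechanism is a separation of frequencies. The alternative is visible only at the lowest few frequencies. These are asymptotically exchangeable with many neighbouring ones, from which they can be simulated without knowing $P$. They therefore add nothing to what the remaining data say about $P$. This forces their predictive law to be Gaussian, with a single relevant index.

**Remark 1.** The level $\hat\alpha$ is random because a test may spend more of its size on samples in which learning went well. This freedom is immaterial once the accuracy has a deterministic bound. Suppose that, under some priors on $\mathcal P_T$, every learner has $R_P^2(\hat b)\le r+o_p(1)$. Averaging (7) over the priors and using Lemma 1 and Jensen's inequality gives
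$$
\inf_{P\in\mathcal P_T}E_{P,c}\,\varphi_T\le\Pi(r,\alpha)+o(1) \tag{8}
$$
for all invariant tests whose size on $\mathcal P_T$ is at most $\alpha+o(1)$.

## 4 Application to sparse and dense models

### 4.1 Sparse models

Applying (8) to a single process shows that even a test that knows $P$ cannot exceed $\Pi(R_P^2,\alpha)$. The Lasso path reaches this oracle bound under weak sparsity.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that every $P\in\mathcal P_T$ follows (2) with $d$ fixed and i.i.d. errors $\varepsilon_t$, independent of the covariate process and of past $u_t$. Let $\beta$ have at most $s_0\ge1$ non-zero entries, where $s_0\log(pT)=o(T)$. Let $\mathcal C_j$ hold the covariate coefficients of the Lasso fits of (2), with lags taken within blocks and penalty $2\lambda\|\cdot\|_1$, for $\lambda\in\{2,4,8,\dots\}\cap[0,T]$. Then $\varphi^{\rm perm}$ has limiting power $\Pi(R_P^2,\alpha)$.*

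*Proof.* See Appendix A.

For comparison, the post-double-selection theory of Belloni et al. (2014), which Arnold and Reinschlüssel (2024a) suggest as a route, uses $s_0\log p=o(\sqrt T)$ already for validity.

### 4.2 Dense models

We now let every covariate matter a little, so that consistent estimation is impossible. Fix $R^2\in(0,1)$ and let $\mathcal P_T$ consist of the processes
$$
u_t=\beta'z_t+\varepsilon_t,\qquad\big|\,\|\beta\|^2-R^2\big|\le T^{-1/4},
$$
with $\varepsilon_t$ i.i.d. $N(0,1-R^2)$ and independent of the covariates. The coordinates of $z_t$ are independent copies of a fixed centred Gaussian process. Its autocovariances $\gamma_h$ decay geometrically, and its spectrum $\zeta(\nu):=\sum_h\gamma_he^{-ih\nu}$ is positive with $\zeta(0)=1$. These classes satisfy Assumption 1.

**Corollary 2.** *Let $p/T\to\gamma\in(0,\infty)$, and let $r$ be the unique root in $(0,R^2)$ of*
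$$
\frac{\gamma r}{R^2}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(R^2-r)\,\zeta(\nu)}{1-R^2+(R^2-r)\,\zeta(\nu)}\,\mathrm d\nu. \tag{9}
$$

1. *All invariant tests of size at most $\alpha+o(1)$ on $\mathcal P_T$ satisfy (8).*
2. *Let Assumption 2 hold with $J\to\infty$, and let $\mathcal C_j$ consist of the ridge estimate with penalty $p(1-R^2)R^{-2}\|b\|^2$. Then $\varphi^{\rm perm}$ has limiting power $\Pi(r,\alpha)$.*

*Proof.* See Appendix A.

For serially uncorrelated covariates, (9) gives
$$
r=\frac{\gamma+R^2-\sqrt{(\gamma+R^2)^2-4\gamma R^4}}{2\gamma}.
$$
As an illustration, $p=T$ such covariates with a joint $R^2$ of $.70$ are worth one covariate with an $R^2$ of about $.37$. If they are AR(1) processes with coefficient $.5$, the figure drops to about $.21$. Short-run dynamics thus affect the envelope, which they do not when $p$ is fixed, because the index has to be learned at the higher frequencies.

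## 5 Conclusion and outlook

In saturated autoregressions, the size and the power of a unit root test have separate sources. Size follows from the exchangeability of blocks under the null and does not depend on the quality of the fit. Power is determined by the out-of-sample long-run $R^2$ of one learned index, and no invariant test extracts more from the covariates.

Our power results are Gaussian, concern a chosen alternative $c$, and assume a zero initial condition. The general test in part 2 of Theorem 2 uses the law of the covariates, and we have shown the distribution-free test to be optimal only for the classes of Section 4. For the activation knot test we have established validity but not derived the local power.

Two directions seem worth pursuing. One is the envelope when the covariate law is unknown and informative about the index, as with weak factors. The other is the finite-sample choice of block sizes, which calls for a simulation study.

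## Appendix A: Proofs

### A.1 Preliminaries

We repeatedly use the bound
$$
\mathrm{TV}\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le2\|\Sigma_1^{-1}\|\,\|\Sigma_1-\Sigma_2\|_F. \tag{A1}
$$
To see it, let $\mu_i$ be the eigenvalues of $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I$. The bound is trivial if $\sum\mu_i^2>1/4$. Otherwise the Kullback-Leibler divergence is $\frac12\sum\{\mu_i-\log(1+\mu_i)\}\le\frac12\sum\mu_i^2$, and Pinsker's inequality applies.

Let $D=[u,Z]$ be the $T\times(1+p)$ matrix of errors and covariates. Its stacked rows have covariance $\Sigma=\sum_hS_h\otimes\Gamma_h$, where $(S_h)_{tt'}=\mathbb 1\{t-t'=h\}$. Under Assumption 1, the eigenvalues of $\Sigma$ and $\Omega$ lie in $[\kappa^{-1},\kappa]$. Making the blocks independent deletes only terms with $|h|>\ell$, each of Frobenius norm at most $\sqrt{T(p+1)}\|\Gamma_h\|$. Hence (A1) gives (5).

**Lemma A1 (Truncation of the alternative).** *Let $\Psi=[\psi_0,\dots,\psi_K]$ have orthonormal columns in $\mathbb R^T$ such that $\sqrt T\psi_k(\lceil sT\rceil)\to\chi_k(s)$ in $L^2[0,1]$. Under Assumption 1, the law of $(\Delta x,Z)$ under the alternative is within $\epsilon_K+o(1)$ in TV of the law of*
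$$
\big(u+\Psi(A_K-I)\Psi'u,\ Z\big),
$$
*uniformly in $P$ and $p$. Here $\epsilon_K$ depends only on $(K,c,\kappa)$ and tends to zero as $K\to\infty$.*

*Proof.* We have $\Delta x=Mu$, where $(M-I)_{tt'}=(c/T)\varrho^{t-1-t'}\mathbb 1\{t'<t\}$ and $(M^{-1}-I)_{tt'}=-(c/T)\mathbb 1\{t'<t\}$. For large $T$, both $M$ and $M^{-1}$ have norm at most $1+|c|$. Put $M_K=I+\Psi(A_K-I)\Psi'$.

The Frobenius norm of a $T\times T$ matrix $F$ equals the $L^2$ norm of the step kernel $TF_{\lceil sT\rceil,\lceil s'T\rceil}$. The kernel of $M-I$ converges in $L^2$ to $ce^{c(s-s')}\mathbb 1\{s'<s\}$. The kernel of $M_K-I$ converges to the projection of this function on the products $\chi_j(s)\chi_k(s')$, $j,k\le K$. By completeness, $\lim_K\lim_T\|M-M_K\|_F=0$.

Both maps leave $Z$ unchanged, so the two covariance matrices differ by at most $C\|M-M_K\|_F$ in Frobenius norm. Now apply (A1). ∎

**Proof of Lemma 1.** Let $\mathcal Vg(s)=\int_0^sg$. The matrix $A_K$ is the compression of $(I-c\mathcal V)^{-1}$ to the span of $\chi_0,\dots,\chi_K$. Note that $\langle g,\mathcal Vg\rangle=\frac12(\int g)^2\ge0$. For $g\neq0$, the function $h=(I-c\mathcal V)g$ therefore satisfies $\langle h,g\rangle>0$ and $\|h\|>\|g\|$. Hence $A_K$ is invertible and $\|A_K\|<1$.

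The two laws in Definition 1 are thus distinct non-degenerate Gaussian laws. It follows that $\log\Lambda_K$ is a non-constant quadratic polynomial and has a continuous distribution. Both laws are TV-continuous in $\rho$, so $\Pi_K$ is continuous. It is non-decreasing and concave in the level, as is any Neyman-Pearson power function. It is non-decreasing in $\rho^2$ because adding independent noise to the $f_k$ lowers the correlation.

For bivariate white noise, apply Lemma A1 with $\psi_k(t)=T^{-1/2}\chi_k(t/T)$. After truncation, $\mathcal D$ consists of the canonical observations and of independent coordinates that have the same law under both hypotheses. The finite-sample envelope is therefore within $\epsilon_K+o(1)$ of $\Pi_K$, uniformly on $[0,\bar r]\times[0,1]$. Both sequences consequently converge uniformly to the same limit, which inherits the stated properties. ∎

### A.2 The permutation tests

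**Proof of Theorem 1, part 1, and of Proposition 1.** At a cost of $\eta_T(P)$, we may take the blocks to be i.i.d. The shuffled list is then independent of the shuffle. Given this list and the random numbers used by the learning algorithm, the pairs $(a_i,f_i)$ in calendar order are a uniformly random rearrangement of a fixed array. At most a fraction $\alpha$ of the rearrangements can have a permutation p-value of $\alpha$ or less. The same argument, applied to the blocks themselves, proves Proposition 1. ∎

**Proof of Theorem 1, part 2.** Fix $K$ and any sequence $P\in\mathcal P_T$. Part (a) expresses the power as a null expectation, part (b) finds the relevant sample moments, and part (c) passes to the limit.

(a) Apply Lemma A1 with $\psi_k(t)=(mL)^{-1/2}\chi_k(i/m)$ for $t$ in block $i$ and $\psi_k(t)=0$ elsewhere. This is permitted because $m\to\infty$ and $mL/T\to1$. The blocks under the truncated alternative are a function of the null blocks. We may take the latter to be i.i.d., at a total cost of $\epsilon_K+o(1)$.

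Write $B_i=(a_i,B_i^\circ)$, where $B_i^\circ$ holds the covariates and the deviations of $u_t$ from its block mean. Let $e_i=a_i-E_{P,0}[a_i\mid B_i^\circ]$. This linear function of $B_i$ is independent of $B_i^\circ$ under the null and has variance $\sigma_e^2\in[\kappa^{-1},\kappa]$.

Let a tilde denote the transform $\tilde a_k=m^{-1/2}\sum_i\chi_k(i/m)a_i$, $k=0,\dots,K$. It can be completed to an orthogonal transform across blocks, and the transformed blocks are again i.i.d. The truncated alternative replaces $\tilde a$ by $A_K\tilde a$ and changes nothing else. Its likelihood ratio is therefore
$$
\mathcal L=\frac{\phi_{\sigma_e}\{A_K^{-1}\tilde a-(\tilde a-\tilde e)\}}{|\det A_K|\,\phi_{\sigma_e}(\tilde e)}, \tag{A2}
$$
where $\phi_\sigma$ is the $N(0,\sigma^2I_{K+1})$ density. The power is $E_{P,0}[\varphi^{\rm perm}\mathcal L]$.

(b) Work under the null and scale all candidates to unit length. Given the blocks outside fold $j$ and the set $\mathcal C_j$, the triples $(a_i,e_i,b'g_i)$ in that fold are i.i.d. Gaussian for each $b\in\mathcal C_j$. Moreover, $e_i$ is independent of $g_i$, and the covariance matrix of $(a_i,g_i)$ is within $\kappa/L$ of $\Omega$.

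Apply Bernstein's inequality with a union bound over at most $JN$ candidates. Since $\log(mN)=o(n)$, all within-fold sample means and second moments are uniformly within $o_p(1)$ of their conditional expectations. The largest squared entry is $O_p(\log(mN))=o_p(n)$. Hence, uniformly over folds,
$$
\frac1n\sum_{i\in\text{fold }j}f_i^2=\frac1n\sum_{i\in\text{fold }j}f_ia_i=\Omega_{uu}\max_{b\in\mathcal C_j}R_P^2(b)+o_p(1).
$$
Within each fold, $f_i$ is a multiple of a centred index, so its sample correlation with $e_i$ is uniformly $o_p(1)$. Summing over folds and using the Cauchy-Schwarz inequality, the full-sample moments satisfy
$$
\hat\rho^2=\bar R^2+o_p(1),\qquad\widehat{\rm corr}(e,f)=o_p(1),\qquad\widehat{\rm cov}(a,e)=\begin{pmatrix}\Omega_{uu}&\sigma_e^2\\\sigma_e^2&\sigma_e^2\end{pmatrix}+o_p(1). \tag{A3}
$$
In each of the three centred arrays, the largest square is $o_p(1)$ times the sum of squares.

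(c) Let $\mathcal S$ be generated by the shuffled blocks, centred at their average, and by the random numbers of the learning algorithm. The centred arrays in shuffled order are $\mathcal S$-measurable. The shuffle, the pair $(\tilde a_0,\tilde e_0)$ and $\mathcal S$ are mutually independent, because a Gaussian sample mean is independent of the deviations from it.

Take any deterministic sequence of values of $\mathcal S$ along which the $o_p(1)$ terms in (A3) and in the sentence after it vanish. Pass to a subsequence along which $\Omega_{uu}$, $\sigma_e$ and $\hat\rho$ converge, the last to $\rho$.

Hoeffding's (1951) combinatorial central limit theorem states the following. If an $m\times m$ array $d_m$ has zero row and column sums, $\max d_m^2\to0$ and $m^{-1}\sum d_m^2\to\varsigma^2$, then $\sum_id_m(i,\pi(i))$ tends in law to $N(0,\varsigma^2)$ for a uniform permutation $\pi$.

The $\chi_k$ are bounded, so this theorem and the Cramér-Wold device apply. Given $\mathcal S$, the transforms of $(a,e,f^*)$ for $1\le k\le K$, together with $(\tilde a_0,\tilde e_0)$, converge in law to the corresponding coordinates of i.i.d. Gaussian triples $(v_k,e_k,f_k)$. By (A3), $e_k$ is independent of $(v_k-e_k,f_k)$, and $\mathrm{corr}(v_k,f_k)=\rho$.

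In particular, the permutation distribution of $S^\pi$ converges to the continuous null law of $\Lambda_K$. The test converges to the canonical Neyman-Pearson test, which proves the claim about size.

In the limit model, weighting by (A2) turns the law of $(v,f)$ into that of $(A_Kv,f)$. Fatou's lemma therefore gives
$$
\liminf E_{P,0}[\varphi^{\rm perm}\mathcal L\mid\mathcal S]\ge\Pi_K(\rho^2,\alpha),\qquad\liminf E_{P,0}[(1-\varphi^{\rm perm})\mathcal L\mid\mathcal S]\ge1-\Pi_K(\rho^2,\alpha).
$$
The sequence was arbitrary, so both bounds hold with $\bar R^2$ in place of $\rho^2$, up to $o_p(1)$. Taking expectations and using $E_{P,0}\mathcal L=1$ yields
$$
E_{P,0}[\varphi^{\rm perm}\mathcal L]=E_{P,0}\,\Pi_K(\bar R^2,\alpha)+o(1).
$$
Part (a) and Lemma 1 now give (6). ∎

### A.3 The power envelope

Since the law of the covariates is common to the class, we may replace $z_t$ by $\Omega_{zz}^{-1/2}z_t$ and enlarge $\kappa$. Then $\Omega_{zz}=I$. In this subsection we write
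$$
\beta=\Omega_{zu},\qquad\omega^2=\Omega_{uu}\le\kappa,\qquad\sigma^2=\omega^2-\|\beta\|^2\ge\kappa^{-1}.
$$

**Lemma A2 (Reduction to independent frequencies).** *Fix an even $q>K$. There is a linear bijection between $\mathcal D$ and a collection $\big(H,(\xi_k,g_k)_{k=1}^q\big)$, the same for all $P\in\mathcal P_T$, with the following property. In an "ideal experiment", let $H$ have its null law and, independently, let $X_k=(v_k,g_k)$, $k=0,\dots,q$, be i.i.d. $N(0,\Omega)$. Then, uniformly in $P$:*

1. *The null law of the collection is within $o(1)$ in TV of the ideal law with $\xi_k=v_k$.*
2. *Its alternative law is within $\epsilon_K+o(1)$ of the ideal law with $\xi_k=\{A_K(v_0,\dots,v_K)'\}_k$ for $k\le K$ and $\xi_k=v_k$ for $k>K$.*

*Proof.* Let $\Psi$ have columns $\psi_k(t)=T^{-1/2}\chi_k(t/T)$, $0\le k\le q$, and let $[\Psi,\Phi]$ be orthogonal. The entries of $S_h\psi_k-\psi_k$ are at most $CT^{-1/2}$ at no more than $|h|$ dates, and at most $C|h|T^{-3/2}$ elsewhere. Thus $F_h:=S_h\Psi-\Psi$ satisfies $\|F_h\|_F\le C\sqrt{|h|/T}$. We have
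$$
\mathrm{Cov}(\Psi'D)-I\otimes\Omega=\sum_h\Psi'F_h\otimes\Gamma_h,\qquad\mathrm{Cov}(\Phi'D,\Psi'D)=\sum_h\Phi'F_h\otimes\Gamma_h. \tag{A4}
$$
Both matrices have operator norm $O(T^{-1/2})$. Their Frobenius norms may be large when $p$ is, so we remove the part due to the covariates exactly.

Let $G^0$ stack $Z'\psi_1,\dots,Z'\psi_q$, and let $W^0$ stack the rows of $\Phi'Z$. Define
$$
G=\mathrm{Cov}(G^0)^{-1/2}G^0,\qquad W=W^0-\mathrm{Cov}(W^0,G^0)\,\mathrm{Cov}(G^0)^{-1}G^0 .
$$
Let $g_1,\dots,g_q$ be the components of $G$, and put $\xi_k=\psi_k'\Delta y$ and $H=(\Phi'\Delta y,W)$. This is a bijection that involves only the law of the covariates.

Under the null, put $v=\Psi'u$ and compare the covariance matrix of $(H,v,G)$ with its ideal counterpart.

- The blocks $(H,H)$, $(G,G)$ and $(W,G)$ agree exactly.
- The blocks involving $v$ differ by $O(T^{-1/2})$ in operator norm, by (A4), and have rank at most $q+1$.
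- The block $(\Phi'u,G)$ involves only the first row of each $\Gamma_h$. Its Frobenius norm is at most $C\sum_h\|F_h\|_F\|\Gamma_h\|=O(T^{-1/2})$.

The ideal covariance matrix has eigenvalues at least $\kappa^{-1}$. Hence (A1) bounds the TV distance by $O(T^{-1/2})$, which proves part 1.

The truncated alternative of Lemma A1 leaves $H$ and $G$ unchanged and acts on $v$ as stated. This proves part 2. ∎

**Lemma A3 (Amplification).** *Fix $k$. From $q-k$ independent $N(0,\Omega)$ vectors one can generate, without knowing $\beta$ or $\omega$, a list of $q$ vectors whose TV distance from an i.i.d. $N(0,\Omega)$ sample tends to zero as $q\to\infty$, uniformly in $p$ and $\Omega$.*

*Proof.* Append $k$ artificial rows $(0,g')$ with independent $g\sim N(0,I_p)$. Multiply the resulting matrix $[v,G]$ from the left by an independent, uniformly distributed orthogonal $q\times q$ matrix $U$.

Let $b$ be a unit vector with $\beta=\|\beta\|b$, and put $e=(v-G\beta)/\sigma$. The output is a fixed function of $U[Gb,e]$ and $UG(I-bb')$. The second matrix is independent of the first and has the same law as for a genuine sample. Given its $2\times2$ Gram matrix, the first also has the same law as for a genuine sample. It therefore suffices to compare Gram matrices.

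In both cases the Gram matrix is $\mathsf W+\mathsf B$. Here $\mathsf W$ is standard Wishart with $q-k$ degrees of freedom, and $\mathsf B$ is independent of $\mathsf W$ with $E\|\mathsf B\|\le C$. The density of $q^{-1/2}(\mathsf W-E\mathsf W)$ converges pointwise to a non-degenerate Gaussian density on $\mathbb R^3$, and hence in $L^1$ by Scheffé's lemma. The shift $q^{-1/2}\mathsf B$ is thus negligible in TV. ∎

For the next lemma, let $\vartheta$ be a random variable with finitely many values that determines $P$, and run the ideal experiment given $\vartheta$. Put
$$
\mathcal F=\sigma(H,X_{K+1},\dots,X_q),\qquad X=(X_0,\dots,X_K).
$$
Let $\bar\Omega=E[\Omega\mid\mathcal F]$, with entries $\bar\beta$ and $\bar\omega^2$. It obeys the same eigenvalue bounds as $\Omega$. Let $\bar{\mathcal N}$ be the law of $K+1$ independent $N(0,\bar\Omega)$ vectors, and let $\hat b$ be an $\mathcal F$-measurable unit vector with $\bar\beta=\|\bar\beta\|\hat b$.

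**Lemma A4 (One index suffices).** *As $q\to\infty$, uniformly over $T$, $p$ and the law of $\vartheta$:*

1. *$E\big\|E[\psi\mid\mathcal F,X]-E[\psi\mid\mathcal F]\big\|^2\to0$, uniformly over vectors $\psi=\psi(\vartheta)$ with $\|\psi\|\le1$.*
2. *$E\big|R_P^2(\hat b)-\|\bar\beta\|^2/\bar\omega^2\big|\to0$.*
3. *$E\,\mathrm{TV}\{\mathrm{Law}(X\mid\mathcal F),\bar{\mathcal N}\}\to0$.*

*Proof.* 1. The expression is the difference between the Bayes risks for estimating $\psi$ under squared loss from $\mathcal F$ and from $(\mathcal F,X)$. Use Lemma A3 to turn $X_{K+1},\dots,X_q$ into $q+1$ vectors, and apply the full-data Bayes estimator to these and $H$. This randomised estimator uses only $\mathcal F$. Its risk exceeds the full-data Bayes risk by at most four times the TV error in Lemma A3.

2. Let $V=\mathrm{Cov}(\beta\mid\mathcal F)$, with leading unit eigenvector $b$. Since $E[v_1g_1\mid\vartheta,\mathcal F]=\beta$,
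$$
\|V\|=\mathrm{Cov}(b'\beta,\ v_1b'g_1\mid\mathcal F)=\mathrm{Cov}\big(b'E[\beta\mid\mathcal F,X],\ v_1b'g_1\mid\mathcal F\big).
$$
The conditional second moment of $v_1b'g_1$ is at most $3\kappa$. The Cauchy-Schwarz inequality and part 1, applied to $\beta/\sqrt\kappa$, give $E\|V\|^2\to0$. Further, the average of $v_{K+1}^2,\dots,v_q^2$ estimates $\omega^2$ with mean squared error at most $2\kappa^2/(q-K)$. Thus
$$
E\|V\|\to0,\qquad E\,\mathrm{Var}(\omega^2\mid\mathcal F)\to0. \tag{A5}
$$
Now $R_P^2(\hat b)=(\hat b'\beta)^2/\omega^2$, and $\hat b'\beta$ has conditional mean $\|\bar\beta\|$ and conditional variance at most $\|V\|$. Part 2 follows.

3. Write $X=[v,G]$. Given $\mathcal F$, the matrix $G$ is standard Gaussian and independent of $\vartheta$, as it is standard Gaussian under $\bar{\mathcal N}$. The two conditional densities of $v$ given $G$ are
$$
\mathsf p(v)=\sum_\vartheta\Pr(\vartheta\mid\mathcal F)\,\phi_\sigma(v-G\beta),\qquad\bar{\mathsf p}(v)=\phi_{\bar\sigma}(v-G\bar\beta),
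$$
where $\bar\sigma^2=\bar\omega^2-\|\bar\beta\|^2$. For any two parameter values, Gaussian integration over $v$ and $G$ gives
$$
E_G\!\int\phi_{\sigma_1}(v-G\beta_1)\,\phi_{\sigma_2}(v-G\beta_2)\,\mathrm dv=\big\{2\pi(\omega_1^2+\omega_2^2-2\beta_1'\beta_2)\big\}^{-(K+1)/2}. \tag{A6}
$$
The term in round brackets is at least $2/\kappa$, so (A6) is a Lipschitz function of it.

Expand $E_G\int(\mathsf p-\bar{\mathsf p})^2$ into three terms of the form (A6), with coefficients $1,-2,1$. In each term, each parameter is either an independent posterior draw or the posterior mean. The bracket then has conditional mean $2\bar\sigma^2$. Its conditional variance is at most $C\{\mathrm{Var}(\omega^2\mid\mathcal F)+\|V\|\}$, because two independent draws satisfy
$$
\mathrm{Var}(\beta_1'\beta_2\mid\mathcal F)=\mathrm{tr}\,V^2+2\bar\beta'V\bar\beta\le2\kappa\|V\| .
$$
Hence (A5) implies $E\int(\mathsf p-\bar{\mathsf p})^2\to0$.

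Finally, split the $L^1$ distance at $\|v\|=M$. The Cauchy-Schwarz and Markov inequalities give
$$
E\int|\mathsf p-\bar{\mathsf p}|\le(2M)^{(K+1)/2}\Big\{E\int(\mathsf p-\bar{\mathsf p})^2\Big\}^{1/2}+\frac{2(K+1)\kappa}{M^2}.
$$
Let $q\to\infty$ and then $M\to\infty$. ∎

**Proof of Theorem 2, part 1.** By a diagonal argument, it suffices to obtain (7) with an arbitrarily small fixed error for all large $T$. Part (a) reduces this to a Bayesian statement, which part (b) proves.

(a) For fixed $T$, the pairs $(\Sigma,\Omega)$ range over a bounded set on which eigenvalues are at least $\kappa^{-1}$. By (A1) and Lemma 1, the four expectations in (7) are uniformly continuous in $(\Sigma,\Omega)$, uniformly over learners. We may therefore replace $\mathcal P_T$ by a sufficiently fine finite subset.

Assign to each learner the regrets
$$
\mathcal R(P,0)=E_{P,0}\,\hat\alpha-E_{P,0}\,\varphi_T,\qquad\mathcal R(P,1)=E_{P,c}\,\varphi_T-E_{P,0}\,\Pi(R_P^2(\hat b),\hat\alpha).
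$$
Learners may be randomised, so the regret vectors form a bounded convex set. By the minimax theorem, it suffices to find a learner with small average regret for each prior on $\vartheta=(P,\iota)\in\mathcal P_T\times\{0,1\}$, with a bound that does not depend on the prior.

(b) Fix such a prior. By Lemma A2, we may compute the regret in the ideal experiment at a cost of $\epsilon_K+o(1)$. Let $\varphi^{(0)}$ and $\varphi^{(1)}$ be the test evaluated at the null and the alternative version of $\xi$. Both are functions of $(\mathcal F,X)$. Take $\hat b$ from Lemma A4 and put
$$
\hat\alpha=\int\varphi^{(0)}\,\mathrm d\bar{\mathcal N}.
$$
This pair is $\mathcal F$-measurable, so the bijection in Lemma A2 turns it into a learner.

Write $\approx$ for equality up to an error that vanishes as $q\to\infty$, uniformly in $T$ and the prior. For $i\in\{0,1\}$, parts 1 and 3 of Lemma A4 give
$$
\begin{aligned}
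E\big[\mathbb 1\{\iota=i\}\varphi^{(i)}\big]&=E\big[\Pr(\iota=i\mid\mathcal F,X)\,\varphi^{(i)}\big]\\
&\approx E\big[\Pr(\iota=i\mid\mathcal F)\,E(\varphi^{(i)}\mid\mathcal F)\big]\\
&\approx E\Big[\mathbb 1\{\iota=i\}\int\varphi^{(i)}\,\mathrm d\bar{\mathcal N}\Big].
\end{aligned}\tag{A7}
$$
For $i=0$, this says that the contribution of $\iota=0$ to the average regret is $\approx0$.

Under $\bar{\mathcal N}$, the components of the $g_k$ orthogonal to $\hat b$ are independent of all $(v_k,\hat b'g_k)$. For fixed $\mathcal F$, the test thus faces the canonical problem with squared correlation $\|\bar\beta\|^2/\bar\omega^2$. The Neyman-Pearson lemma gives
$$
\int\varphi^{(1)}\,\mathrm d\bar{\mathcal N}\le\Pi_K\big(\|\bar\beta\|^2/\bar\omega^2,\hat\alpha\big).
$$
Combine this with (A7), part 2 of Lemma A4 and the uniform continuity of $\Pi$. The contribution of $\iota=1$ is then at most $\sup|\Pi_K-\Pi|$ plus a term $\approx0$. Choosing first $K$, then $q$ and then $T$ large completes the proof. ∎

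**Proof of Theorem 2, part 2.** Take $K<q'<q$ and work in the ideal experiment. Use Lemma A3 to turn $X_{q'+1},\dots,X_q$ into $q$ vectors. Attach $H$, invert the bijection and apply the given learner. Under both hypotheses, the resulting $(\hat b,\hat\alpha)$ is independent of $X_0,\dots,X_{q'}$. Its law approaches the null law of the learner in TV as $T\to\infty$ and then $q\to\infty$.

Scale $\hat b$ to unit length, and estimate the covariance matrix of $(v_k,\hat b'g_k)$ from the indices $K<k\le q'$. The error is $O_p((q'-K)^{-1/2})$, uniformly in $P$. Standardise the pairs $(\xi_k,\hat b'g_k)_{k=1}^K$ accordingly, and apply the canonical Neyman-Pearson test of level $\hat\alpha$ at the estimated correlation.

Condition on the estimates and on $(\hat b,\hat\alpha)$. By (A1) and the continuity of $\Pi_K$, the rejection probabilities differ from $\hat\alpha$ and $\Pi_K(R_P^2(\hat b),\hat\alpha)$, respectively, by terms that vanish in probability as $q'\to\infty$. Let $T$, $q$, $q'$ and $K$ tend to infinity in this order, and take a diagonal sequence. ∎

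### A.4 The applications

In both proofs we take the blocks to be i.i.d. under the null, at a cost of $\eta_T(P)$. The centred training blocks then have the same Gram matrices as $m-n-1$ uncentred i.i.d. blocks.

**Proof of Corollary 1.** Let $\mathsf X$ be the training design. It has $T'=(m-n-1)(L-d)\ge T/3$ rows for large $T$. Put $s=s_0+d$.

For any unit linear combination of the regressors and the error, the vector of its $T'$ values is Gaussian with a covariance matrix of bounded norm. Its mean square thus deviates from its variance by more than $x\le1$ with probability at most $2e^{-Tx^2/C}$. Polarisation and a union bound give
$$
\|\mathsf X'\varepsilon\|_\infty\le C\sqrt{T\log(pT)}
$$
with probability tending to one. Let $F=\mathsf X'\mathsf X/T'-E[\mathsf X'\mathsf X/T']$. A union bound over a net of size $e^{Cs\log(pT)}$ shows that the supremum $x_T$ of $|v'Fv|$ over $2s$-sparse unit vectors is $o_p(1)$.

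By Lemma 12 in the supplement to Loh and Wainwright (2012),
$$
|v'Fv|\le27x_T\big(\|v\|^2+\|v\|_1^2/s\big)\quad\text{for all }v .
$$
With probability tending to one, therefore, $\|\mathsf Xv\|^2\ge T'\|v\|^2/(2\kappa)$ whenever $\|v\|_1\le4\sqrt s\|v\|$.

The grid contains a $\lambda\asymp\sqrt{T\log(pT)}$ that exceeds $2\|\mathsf X'\varepsilon\|_\infty$ with probability tending to one. Let $v$ be the Lasso error at this $\lambda$, and $\mathcal M$ the true support. Optimality gives
$$
\|\mathsf Xv\|^2\le3\lambda\|v_{\mathcal M}\|_1-\lambda\|v_{\mathcal M^c}\|_1 .
$$
Hence $\|v\|_1\le4\sqrt s\|v\|$, and so $\|v\|\le6\kappa\lambda\sqrt s/T'=o(1)$.

In model (2), $\mathrm{Var}(\varepsilon_t)\ge\kappa^{-1}$ and
$$
R_P^2(b)=\frac{(b'\Omega_{zz}\beta)^2}{b'\Omega_{zz}b\,\{\beta'\Omega_{zz}\beta+\mathrm{Var}(\varepsilon_t)\}} .
$$
It follows that $R_P^2-R_P^2(b)\le\kappa^2\|b-\beta\|^2$. The bound with $b=0$ on the right also covers any replacement of a zero estimate. All folds have the same law, so $E_{P,0}|\bar R^2-R_P^2|\to0$ uniformly. Theorem 1 completes the proof. ∎

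**Proof of Corollary 2.** The root is unique because the left side of (9) increases from zero in $r$, while the right side decreases to zero. Put $\sigma^2=1-R^2$.

1. Use the prior $\beta\sim N(0,R^2I/p)$, which lies in the class with probability tending to one. Given the full null sample, the posterior is $N(\bar\beta,V)$, where $\bar\beta$ is the ridge estimate with the stated penalty and
$$
V=(pR^{-2}I+\sigma^{-2}Z'Z)^{-1},\qquad\|V\|\le R^2/p .
$$
The columns of $Z$ are i.i.d. Gaussian with a Toeplitz covariance matrix. By Szegő's theorem, its eigenvalue distribution tends to the law of $\zeta(\nu)$ for uniform $\nu$. By Theorem 1.1 of Silverstein and Bai (1995), $p^{-1}\mathrm{tr}(Z'Z/p+xI)^{-1}$ then converges, for $x>0$, to the positive solution $\mathsf g$ of
$$
\frac1{\mathsf g}=x+\frac1{2\pi\gamma}\int_{-\pi}^\pi\frac{\zeta(\nu)}{1+\mathsf g\,\zeta(\nu)}\,\mathrm d\nu .
$$
Taking $x=\sigma^2/R^2$ and comparing with (9) shows that $\mathrm{tr}\,V\to\sigma^2\mathsf g=R^2-r$.

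Because $\|V\|\to0$, we have $\|\beta-\bar\beta\|^2=\mathrm{tr}\,V+o_p(1)$. For the same reason, $\hat b'(\beta-\bar\beta)=o_p(1)$ for every data-dependent unit vector $\hat b$. Together with $\|\beta\|^2\to R^2$, this gives $\|\bar\beta\|^2\to r$ in probability and
$$
R_P^2(\hat b)=(\hat b'\bar\beta)^2+o_p(1)\le r+o_p(1).
$$
Equality holds when $\hat b$ is proportional to $\bar\beta$. Remark 1 now yields (8).

2. Since $J\to\infty$ and $L\to\infty$, each training sample has $T(1+o(1))$ rows. Its block-diagonal covariance over time has the same limiting eigenvalue distribution as before. The calculation in part 1 therefore shows that the ridge estimate $\hat b$ satisfies $R_P^2(\hat b)\to r$ and $\|\hat b\|^2\to r>0$ in probability under the prior.

By rotation invariance, the law of $R_P^2(\hat b)$ depends on $\beta$ only through $\|\beta\|$. Multiplying $\beta$ by $1+o_p(1)$, with the covariates and errors held fixed, changes $\hat b$ by $o_p(1)$ in norm. The convergence therefore holds uniformly on $\mathcal P_T$. Hence $E_{P,0}|\bar R^2-r|\to0$ uniformly, and Theorem 1 applies. ∎

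## References

Arnold, M. C., & Reinschlüssel, T. (2024a). Adaptive unit root inference in autoregressions using the Lasso solution path. arXiv:2404.06205.

Arnold, M. C., & Reinschlüssel, T. (2024b). Bootstrap adaptive Lasso solution path unit root tests. arXiv:2409.07859.

Axelrod, B., Garg, S., Han, Y., Sharan, V., & Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics, 52*.

Belloni, A., Chernozhukov, V., & Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies, 81*.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal, 21*.

Elliott, G., & Jansson, M. (2003). Testing for unit roots with stationary covariates. *Journal of Econometrics, 115*.

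Elliott, G., Rothenberg, T. J., & Stock, J. H. (1996). Efficient tests for an autoregressive unit root. *Econometrica, 64*.

Gao, Z., Lee, J. H., Mei, Z., & Shi, Z. (2024). LASSO inference for high dimensional predictive regressions. arXiv:2409.10030.

Hallin, M., van den Akker, R., & Werker, B. J. M. (2011). A class of simple distribution-free rank-based unit root tests. *Journal of Econometrics, 163*.

Hansen, B. E. (1995). Rethinking the univariate approach to unit root testing: Using covariates to increase power. *Econometric Theory, 11*.

Hecq, A., Margaritella, L., & Smeekes, S. (2023). Inference in non-stationary high-dimensional VARs. arXiv:2302.01434.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics, 22*.

Huang, S.-C., Ing, C.-K., & Tsay, R. S. (2025). Model selection for unit-root time series with many predictors. arXiv:2505.04884.

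Javanmard, A., & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research, 15*.

Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. *Journal of Statistical Planning and Inference, 137*.

Kock, A. B. (2016). Consistent and conservative model selection with the adaptive Lasso in stationary and nonstationary autoregressions. *Econometric Theory, 32*.

Le Cam, L. (1974). On the information contained in additional observations. *Annals of Statistics, 2*.

Loh, P.-L., & Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics, 40*.

Müller, U. K., & Watson, M. W. (2008). Testing models of low-frequency variability. *Econometrica, 76*.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *IEEE International Symposium on Information Theory*.

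Reeves, G., & Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory, 65*.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statistical Science, 17*.

Silverstein, J. W., & Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis, 54*.

Wager, S., Du, W., Taylor, J., & Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences, 113*.

Wang, W., & Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika, 109*.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability, 22*.
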